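# Exact minimax rates for support estimation under θ-weak dependence and strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the support $S\subset\mathbb R^d$, $d\ge2$, of the marginal density of a stationary process by the $R$-convex hull of $n$ consecutive observations. The set $S$ satisfies inside and outside rolling ball conditions, $R$ is less than the outside radius, and the density is at least $f_0\,\mathrm{dist}(x,\partial S)^\alpha$ on $S$. Put $\kappa=\alpha+(d+1)/2$. If the density is bounded and the θ-dependence coefficients are $O(q^{-b})$ for some $b>0$, the Hausdorff risk is $O(n^{-1/s})$ with
$$s=\kappa+\frac\kappa b+\Big(\frac1b-\frac{d+1}2\Big)_+ .$$
The last term disappears under strong mixing, and it becomes $1/b$ under θ-dependence with unbounded densities. For exponential decays the rate is $(\ln^2n/n)^{1/\kappa}$. All these rates are minimax up to constant factors, provided the constants defining the class satisfy an explicit non-degeneracy condition. We also obtain almost sure rates.

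*Keywords:* support estimation, $R$-convex hull, weak dependence, strong mixing, minimax rate, phase transition.

## 1. Introduction

The region occupied by an animal is often inferred from positions recorded along one trajectory. The target is then the support $S$ of a density $f$, and the observations $\mathbb X_n=\{X_1,\dots,X_n\}$ are dependent. For smooth $S$, a standard estimator is the $R$-convex hull
$$\widehat S_n=C_R(\mathbb X_n)=\Big(\bigcup_{\mathring B(x,R)\cap\mathbb X_n=\emptyset}\mathring B(x,R)\Big)^c .$$
For independent data it was studied in [15, 13], and its surface area in [1]. Densities that vanish at the boundary were considered in [10].

Less is known under dependence. Reflected Brownian motion is treated in [4], the convergence of a stationary point cloud to its support in [11], and nearest-neighbour radii at a fixed point in [9]. Related bounds on the visits to small targets appear in [6] under mixing, and in [8] under decay of correlations for Lipschitz observables.

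The closest work is that of Aaron, Doukhan and Reboul [2]. Suppose that $f(x)\ge f_0\,\mathrm{dist}(x,\partial S)^\alpha$ on $S$, and put $\kappa=\alpha+(d+1)/2$. Their Theorem 2 gives the almost sure rate $(\ln^2n/n)^{1/\kappa}$ for exponentially decaying dependence coefficients. For coefficients of order $q^{-b}$, it gives a power of $1/n$, up to logarithms. They leave minimax optimality open.

We improve their polynomial exponents, remove the restrictions on $b$, and settle the minimax question for the Hausdorff distance when $d\ge2$. The table lists the exponents of $1/n$.

| Dependence of order $q^{-b}$ | Exponent in [2] | Minimax exponent, all $b>0$ |
|---|---|---|
| strong mixing | $\dfrac{b-1}{\kappa(b+1)+d}$, for $b>1$ | $\dfrac b{\kappa(b+1)}$ |
| θ, bounded density | $\dfrac{b-2}{\kappa(b+2)+2d}$, for $b>2$ | $\min\Big(\dfrac b{\kappa(b+1)},\ \dfrac b{\kappa+1+\alpha b}\Big)$ |
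| θ, no bound on the density | not treated separately | $\dfrac b{\kappa(b+1)+1}$ |

For example, when $d=2$, $\alpha=0$ and $b=3$, the exponents $1/4$ and $2/23$ of [2] both become $1/2$.

The second line contains a phase transition. For bounded densities, θ-dependence costs exactly as much as strong mixing when $b\ge2/(d+1)$, and strictly more below this value. For exponential decays, we show that no estimator removes the factor $\ln^2n$. The lower bounds require the non-degeneracy condition (4) below.

Section 2 introduces the dependence models and a uniform hitting inequality. Section 3 states the results on support estimation, and Section 4 proves them. Section 5 lists the remaining questions. A geometric construction is given in the Appendix.

## 2. General framework

### 2.1. Notation

We fix $d\ge2$ and $\alpha\ge0$, and set
$$D=\frac{d+1}2,\qquad \kappa=D+\alpha .$$

- $B(x,r)$ and $\mathring B(x,r)$ are the closed and open Euclidean balls.
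- $E^{+r}=\{x:\mathrm{dist}(x,E)\le r\}$ and $E^{-r}=\{x:B(x,r)\subset E\}$.
- $|E|_d$ is the volume of $E$, and $|\partial E|_{d-1}$ is its perimeter.
- $d_H$ is the Hausdorff distance, and $E\approx F$ means that $E$ and $F$ are homeomorphic.
- Unless stated otherwise, the positive constants $c$, $C$ and $\varepsilon_0$ depend only on $R$ and the fixed parameters of the model. The values of $c$ and $C$ may change from line to line.

### 2.2. Dependence conditions

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with marginal density $f$, and let $\mathcal F_t=\sigma(X_i,\ i\le t)$. The strong mixing coefficient $\alpha_X(q)$ is the supremum of $|\mathrm{cov}(\mathbf 1_A,\mathbf 1_{A'})|$ over $A\in\mathcal F_0$ and $A'\in\sigma(X_i,\ i\ge q)$.

The coefficient $\theta_X(q)$ of [5] is the smallest number such that
$$|\mathrm{cov}(W,h(X_{t_1},\dots,X_{t_v}))|\le v\,\mathrm{Lip}(h)\,\theta_X(q)$$
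for all $v\ge1$, all $t_1,\dots,t_v\ge q$, all Lipschitz $h$ and all $\mathcal F_0$-measurable $W$ with $|W|\le1$. The Lipschitz constant refers to the distance $\sum_i\|x_i-x_i'\|$.

Given $B_0,b,f_1>0$, we consider four models. Each bound is required for all $q\ge1$.

- **(A)** $\alpha_X(q)\le B_0q^{-b}$. We put $s=\kappa+\kappa/b$.
- **(T)** $\theta_X(q)\le B_0q^{-b}$ and $f\le f_1$. We put $s=\kappa+\kappa/b+(1/b-D)_+$.
- **(U)** $\theta_X(q)\le B_0q^{-b}$, with no upper bound on $f$. We put $s=\kappa+\kappa/b+1/b$.
- **(E)** One of the two sequences $\alpha_X$, $\theta_X$ is bounded by $B_0e^{-bq}$.

We write $\mathcal E(q)$ for the assumed bound. We set $\iota=0$ when it concerns $\alpha_X$, and $\iota=1$ when it concerns $\theta_X$. In the three polynomial models,
$$\Delta:=sb-\kappa-\iota\ge0 .$$
Equality occurs only in (T), and exactly when $\alpha=0$ and $b\le1/D$.

### 2.3. A uniform hitting inequality

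Fix positive constants $\rho,c_0,C_0$. For small $\varepsilon>0$, put $\delta=\sqrt{\rho\varepsilon/8}$ and $p=c_0\varepsilon^\kappa$.

**Definition 1.** Closed sets $E_1,\dots,E_N$, with $N\le C_0\varepsilon^{-d/2}$, form an *$\varepsilon$-system of targets* if the following two conditions hold.

- **(P1)** $E_j\subset B(z_j,\delta/4)$, where the $z_j$ are at mutual distance at least $\delta$. Moreover, $|E_j^{+r}|_d\le C_0(r+\varepsilon)\varepsilon^{D-1}$ for $0<r\le\delta$.
- **(P2)** There are functions $h_j:\mathbb R^d\to[0,1]$, vanishing outside $E_j$, with $\mathrm{Lip}(h_j)\le16/\varepsilon$ and $\mathbb E h_j(X_0)=p$.

**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$, and let $P_n(\varepsilon)$ be the probability that $\mathbb X_n$ misses some set of a given $\varepsilon$-system. Under (A), (T) or (U),*
$$P_n(\varepsilon)\le C\exp(-cn\varepsilon^s)+Cn^{-b}\varepsilon^{-\kappa-\iota}.\tag{1}$$
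*Under (E), for every integer $1\le q\le n$,*
$$P_n(\varepsilon)\le\sqrt N\,e^{-p\lfloor n/q\rfloor/2}+Ce^{-bq}/(p\varepsilon).\tag{2}$$
*The constants may also depend on $\rho,c_0,C_0$.*

The number of targets does not appear in (1), even through a logarithm.

## 3. Support estimation

### 3.1. Distributional background

A compact set $S$ has the *$R_i$-inside rolling ball property* if each point of $\partial S$ belongs to a closed ball of radius $R_i$ contained in $S$. It has the *$R_o$-outside property* if each point of $\partial S$ lies on the boundary of an open ball of radius $R_o$ disjoint from $S$.

Let $\mathcal M$ be the class of densities whose support $S\subset B(0,\Lambda)$ has both properties and which satisfy
$$f(x)\ge f_0\,\mathrm{dist}(x,\partial S)^\alpha,\qquad x\in S.\tag{3}$$
This is the class of [2], with the radius $\Lambda$ added so that risks are uniformly bounded.

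Lower bounds need a class that is not too small. With $V=|B(0,2R_i)|_d$, we assume for them, and only for them, that
$$\Lambda\ge2R_i,\qquad f_0(2R_i)^\alpha\le\frac1{4V},\qquad f_1\ge\frac2V.\tag{4}$$

### 3.2. Main theoretical results

**Theorem 1.** *Fix one of the four models, and let $\mathcal P$ be the set of its stationary laws with $f\in\mathcal M$. Put*
$$r_n=n^{-1/s}\ \text{ under (A), (T), (U)},\qquad r_n=(\ln^2n/n)^{1/\kappa}\ \text{ under (E)}.$$

*(i) If $0<R<R_o$, then for all $n\ge2$,*
$$\sup_{\mathcal P}\mathbb E\big[d_H(\widehat S_n,S)+d_H(\partial\widehat S_n,\partial S)\big]\le Cr_n .$$

*(ii) If (4) holds, then for $n$ large enough,*
$$\inf_{T_n}\sup_{\mathcal P}\mathbb E\,d_H(T_n,S)\ge cr_n,\qquad \inf_{T_n}\sup_{\mathcal P}\mathbb E\,d_H(T_n,\partial S)\ge cr_n,$$
*where $T_n$ ranges over all estimators based on $(X_1,\dots,X_n)$. Under (A) and (E), this remains true if one also requires $f\le f_1$ and both sequences of coefficients to be bounded by $\mathcal E$.*

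The hull does not use $b$, $\alpha$ or the type of dependence, so it adapts to all three.

**Theorem 2.** *Assume (A), (T) or (U), with $f\in\mathcal M$ and $0<R<R_o$.*

*(i) Let $A$ be a large enough constant, let $\xi>0$, and put*
$$\varepsilon_n=A\Big(\frac{\ln\ln n}n\Big)^{1/s}\ \text{ if }\Delta>0,\qquad \varepsilon_n=A\Big(\frac{(\ln n)^{1+\xi}}{n^b}\Big)^{2/(d+3)}\ \text{ if }\Delta=0 .$$
*Almost surely, for $n$ large enough,*
$$d_H(\widehat S_n,S)\le\varepsilon_n,\qquad d_H(\partial\widehat S_n,\partial S)\le\varepsilon_n,\tag{5}$$
$$\widehat S_n\approx S,\qquad\partial\widehat S_n\approx\partial S,\tag{6}$$
$$\big||\widehat S_n|_d-|S|_d\big|+\big||\partial\widehat S_n|_{d-1}-|\partial S|_{d-1}\big|\le C_S\,\varepsilon_n,\tag{7}$$
*where $C_S$ may also depend on $S$.*

*(ii) Assume (4). Each of the models (A) and (T) contains a process with $f\in\mathcal M$ such that, almost surely,*
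$$\limsup_n d_H(\widehat S_n,S)/\varepsilon_n>0 .$$
*When $\Delta=0$, this statement is made for $\varepsilon_n$ with $\xi=0$.*

### 3.3. Main arguments for Theorems 1 and 2

As in [13, 2], the hull has error at most $\varepsilon$ once the sample meets every member of a family of thin sets, of width about $\sqrt\varepsilon$ and thickness about $\varepsilon$. Proposition 1 bounds the probability that it does not. Its proof has two parts.

- We construct a sparse set of times during which almost every target is visited with probability bounded below. The set is built by repeated doubling, like the Cantor-type blocks of [12]. Under (T), each doubling step smooths the targets at its own spatial scale. This produces the threshold $b=1/D$.
- We run the recursion of [2] on the square root of the number of unvisited targets, rather than on one target at a time. Khintchine's inequality then replaces the union bound. Its use under mixing is classical [3]; see also the Hilbert space covariance inequalities of [7].

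The lower bounds use Le Cam's method [14], with processes that enter a boundary cap only during long bursts. A burst may draw its mass from the whole support or from an adjacent region. The second mechanism is cheaper for Lipschitz test functions, and it is the worse one when $b<1/D$.

## 4. Detailed proofs

### 4.1. A covariance inequality

**Lemma 1.** *Let $W=(W_j)$ be a finite $\mathcal F_t$-measurable vector with Euclidean norm at most $w$. Let $G_j=g_j(X_{t_1},\dots,X_{t_v})$, with $g_j$ bounded and $t_1,\dots,t_v\ge t+q$. Assume that*

- *$\sum_j|g_j|\le vL$, if $\iota=0$;*
- *$\sum_j|g_j(x)-g_j(x')|\le L\sum_i\|x_i-x_i'\|$, if $\iota=1$.*

*Then $\big|\sum_j\mathrm{cov}(W_j,G_j)\big|\le7wvL\,\mathcal E(q)$.*

*Proof.* Put $Y_j=\mathbb E(G_j\mid\mathcal F_t)-\mathbb EG_j$, and let $(\sigma_j)$ be independent random signs. The Cauchy–Schwarz and Khintchine inequalities give
$$\Big|\sum_j\mathrm{cov}(W_j,G_j)\Big|\le w\,\mathbb E\|Y\|\le\sqrt3\,w\,\mathbb E_\sigma\mathbb E\Big|\sum_j\sigma_jY_j\Big| .$$
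For fixed signs, the inner expectation is the covariance of $\sum_j\sigma_jG_j$ with the $\mathcal F_t$-measurable variable $\mathrm{sign}(\sum_j\sigma_jY_j)$. It is at most $4vL\alpha_X(q)$ in the first case, and at most $vL\theta_X(q)$ in the second. ∎

For a finite set $I\subset\mathbb Z$, define
$$H_j(I)=1-\prod_{t\in I}\big(1-h_j(X_t)\big).$$
Then $0\le H_j(I)\le\min\big(1,\sum_{t\in I}h_j(X_t)\big)$. Since the $h_j$ have disjoint supports,
$$\mathbb EH_j(I)\le|I|p,\qquad\sum_jH_j(I)\le|I|,\qquad\sum_j|h_j(x)-h_j(x')|\le\frac{32}\varepsilon\|x-x'\| .$$
Thus Lemma 1 applies to $G_j=H_j(I)$ with $v=|I|$ and $L=32\varepsilon^{-\iota}$.

### 4.2. Construction of the blocks

**Lemma 2.** *Under (A), (T) or (U), there are constants $\beta\in(0,1/2]$ and $\mu\in(0,1)$ with the following property. For $\varepsilon\le\varepsilon_0$ and every integer $K\ge1$, there is a set $I\subset\mathbb Z$ such that*
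$$|I|\le1/p,\qquad\mathrm{diam}\,I\le C\big(1/p+\varepsilon^{-s}K^{-\beta/b}\big),$$
*and $\mathbb EH_j(I)\ge\mu$ for all but at most $K-1$ indices $j$.*

*Proof.* Let $\lambda\in(0,1)$ be a small constant, and let $v$ be the largest power of two with $v\le\lambda/p$. In this proof, $k$ ranges over $1,2,4,\dots,v/2$.

Put $I_1=\{1\}$ and $I_{2k}=I_k\cup I_k'$. Here $I_k'$ is the translate of $I_k$ with $\min I_k'=\max I_k+q_k$, and the gaps $q_k\ge1$ are chosen below. The set $I=I_v$ has $v$ elements, and
$$\mathrm{diam}\,I=\frac v2\sum_k\frac{q_k}k.\tag{8}$$

We may assume $K\le N$. Fix a set $J$ of $K$ indices, and put
$$\chi_k=\frac1{kpK}\sum_{j\in J}\mathbb E\big[H_j(I_k)H_j(I_k')\big].$$
We have $H_j(I_{2k})=H_j(I_k)+H_j(I_k')-H_j(I_k)H_j(I_k')$. By stationarity and induction,
$$\frac1{vpK}\sum_{j\in J}\mathbb EH_j(I)=1-\frac12\sum_k\chi_k .$$

We shall choose the gaps independently of $J$ so that $\sum_k\chi_k\le C\lambda$, with $C$ independent of $\lambda$. We then fix $\lambda$ with $C\lambda\le1$. The average of $\mathbb EH_j(I)$ over any $K$ indices is then at least $vp/2\ge\lambda/4$, which proves the last assertion with $\mu=\lambda/4$. Only the constants in the diameter bounds will depend on $\lambda$.

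*Step 1: bounds on $\chi_k$.* Lemma 1, with $W_j=H_j(I_k)$ for $j\in J$ and $w=\sqrt K$, gives
$$\chi_k\le kp+\frac{Cq_k^{-b}}{p\,\varepsilon^\iota\sqrt K}.\tag{9}$$
Under (T), we claim in addition that for every $r>0$,
$$\chi_k\le Ck\big(r^d+r\varepsilon^{D-1}+\varepsilon^D\big)+\frac{Cq_k^{-b}}{p\,r\,\psi},\qquad\psi=\begin{cases}\sqrt K,&r\le\delta/8,\\ \max(1,K/k),&r>\delta/8.\end{cases}\tag{10}$$

Suppose first that $r\le\delta/8$. The functions $\phi_j=(1-\mathrm{dist}(\cdot,E_j)/r)_+$ have disjoint supports, and
$$H_j(I_k')\le G_j:=\sum_{t\in I_k'}\phi_j(X_t).$$
By (P1) and $f\le f_1$, we have $\mathbb EG_j\le Ck(r+\varepsilon)\varepsilon^{D-1}$. Together with $\sum_{j\in J}\mathbb EH_j(I_k)\le kpK$, this bounds the product of the means by the first term of (10). Lemma 1, with $w=\sqrt K$ and $L=2/r$, bounds the covariance by the second term.

Suppose now that $r>\delta/8$. Partition $\mathbb R^d$ into cubes $Q$ of side $r$, and keep those containing some $z_j$ with $j\in J$. Put
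$$\phi_Q=\big(1-\mathrm{dist}(\cdot,Q^{+2r})/r\big)_+,\qquad G_Q=\sum_{t\in I_k'}\phi_Q(X_t),\qquad W_Q=\sum_{j\in J,\ z_j\in Q}H_j(I_k).$$
If $z_j\in Q$, then $E_j\subset Q^{+2r}$. Hence
$$\sum_{j\in J}H_j(I_k)H_j(I_k')\le\sum_QW_QG_Q .$$
We have $\mathbb EG_Q\le Ckr^d$ and $\sum_Q\mathbb EW_Q\le kpK$. The supports of the $\phi_Q$ have bounded overlap, so Lemma 1 applies with $L=C/r$. We may take $w=\min(K,k)$, because $\|W\|\le\sum_QW_Q\le\min(K,k)$. This proves (10).

*Step 2: models (A) and (U).* Take
$$q_k=\big\lceil k^{1/2}(\lambda p\varepsilon^\iota\sqrt K)^{-1/b}\big\rceil .$$
By (9), $\sum_k\chi_k\le vp+C\lambda\sum_kk^{-b/2}\le C\lambda$. By (8),
$$\mathrm{diam}\,I\le Cp^{-1}\big(1+(p\varepsilon^\iota)^{-1/b}K^{-1/(2b)}\big).$$
This is the required bound, with $\beta=1/2$.

*Step 3: model (T), large $k$.* Put $k_*=\lambda\varepsilon^{-D}$. For $k>k_*$, take
$$q_k=\big\lceil(k/k_*)^{1/2}(\lambda p\varepsilon\sqrt K)^{-1/b}\big\rceil .$$
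As in Step 2, (9) gives $\sum_{k>k_*}\chi_k\le C\lambda$. Moreover,
$$\sum_{k>k_*}\frac{q_k}k\le2+Cp^{-1/b}\varepsilon^{D-1/b}K^{-1/(2b)}.\tag{11}$$

*Step 4: model (T), small $k$.* Since $d\ge2$, we have $1<D<d$. Put
$$\gamma=\min\Big(\frac1D-\frac1d,\ 1-\frac1D\Big)>0,\qquad\beta=\frac\gamma{8d}.$$
For $k\le k_*$, define
$$\tau_k=\max(1/k,\ k\varepsilon^D)\le1,\qquad r_k=\lambda k^{-1/D}\tau_k^{-\gamma/2},\qquad q_k=\big\lceil(\lambda pr_kK^\beta\tau_k^{\gamma/4})^{-1/b}\big\rceil .$$
Because $k$ is dyadic, $\sum_{k\le k_*}\tau_k^a$ is bounded by a constant depending only on $a$, for each $a>0$.

We apply (10) with $r=r_k$. The inequalities $1/k\le\tau_k$ and $k\varepsilon^D\le\tau_k$ give, respectively,
$$r_k\le\lambda k^{-1/d}\tau_k^{\gamma/2},\qquad kr_k\varepsilon^{D-1}=\lambda(k\varepsilon^D)^{1-1/D}\tau_k^{-\gamma/2}\le\lambda\tau_k^{\gamma/2}.$$
The first term of (10) is therefore at most $C\lambda\tau_k^{\gamma/2}+Ck\varepsilon^D$.

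Next we show that $\psi\ge cK^\beta\tau_k^{\gamma/8}$. This is clear if $r_k\le\delta/8$. Otherwise $k^{-1/d}\ge r_k>c\sqrt\varepsilon$, so that $k\varepsilon^D\le Ck^{-1/d}$ and hence $\tau_k\le Ck^{-1/d}$. It follows that
$$\psi\ge(K/k)^\beta\ge cK^\beta\tau_k^{d\beta}=cK^\beta\tau_k^{\gamma/8}.$$
The second term of (10) is thus at most $C\lambda\tau_k^{\gamma/8}$. Summing over $k\le k_*$ gives $\sum_{k\le k_*}\chi_k\le C\lambda$.

Finally,
$$\frac{q_k}k\le\frac1k+C(pK^\beta)^{-1/b}\,k^{1/(Db)-1}\,\tau_k^{\gamma/(4b)},$$
and $k^{1/(Db)-1}\le\varepsilon^{-(1/b-D)_+}$ for $1\le k\le\varepsilon^{-D}$. Combining this with (8) and (11), we obtain
$$\mathrm{diam}\,I\le Cp^{-1}\big(1+p^{-1/b}\varepsilon^{-(1/b-D)_+}K^{-\beta/b}\big).$$
This is the required bound. ∎

### 4.3. Proof of Proposition 1

We reveal blocks of observations one after another, starting from time $0$. Let $Z_j$ be the product of $1-h_j(X_t)$ over the times revealed so far, and put
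$$\Phi=\Big(\sum_jZ_j\Big)^{1/2}.$$
Initially $\Phi=\sqrt N$. If the sample misses some $E_j$, then $Z_j=1$ and $\Phi\ge1$. Hence $P_n(\varepsilon)\le\mathbb E\Phi$ whenever all revealed times lie in $[1,n]$.

*One step.* Reveal a new block $I$ after a gap $q$, and suppose that $\mathbb EH_j(I)\ge\mu$ for all but at most $K-1$ indices. Put $W_j=Z_j/\Phi$, with $W=0$ if $\Phi=0$. Then $\|W\|\le1$ and $\sum_jW_j=\Phi$. By concavity of the square root, the new value $\Phi'$ satisfies
$$\Phi'\le\Phi-\frac12\sum_jW_jH_j(I).$$
The exceptional indices contribute at most $\sqrt{K-1}$ to $\sum_jW_j$. Thus
$$\sum_jW_j\,\mathbb EH_j(I)\ge\mu\big(\Phi-\sqrt{K-1}\big),$$
and Lemma 1 yields
$$\mathbb E\Phi'\le\Big(1-\frac\mu2\Big)\mathbb E\Phi+\frac\mu2\sqrt{K-1}+C|I|\,\varepsilon^{-\iota}\mathcal E(q).\tag{12}$$

Under (E), take single times as blocks, with $\mu=p$ and $K=1$. Iterating (12) $\lfloor n/q\rfloor$ times gives (2).

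In the polynomial models we use translates of the blocks of Lemma 2. The last term of (12) is then at most $Cq^{-b}/(p\varepsilon^\iota)$.

*First phase.* Put $\omega=1-\mu/4$, and let $\ell\ge0$ be the least integer with $\omega^\ell\sqrt N\le1$. Then $\ell\le C\ln(1/\varepsilon)$. Put $x_i=\omega^{i-\ell}$ for $0\le i\le\ell$, so that $x_0\ge\sqrt N$ and $x_\ell=1$.

Suppose that $\mathbb E\Phi\le x_i$. We take the next block with
$$K=\lceil x_i^2/16\rceil,\qquad q=\big\lceil C'(p\varepsilon^\iota x_i)^{-1/b}\big\rceil .$$
For $C'$ large enough, each of the last two terms of (12) is at most $\mu x_i/8$. Hence $\mathbb E\Phi'\le x_{i+1}$.

Since $\Delta\ge0$, we have $(p\varepsilon^\iota)^{-1/b}\le C\varepsilon^{-s}$. The gap and the block therefore take a time at most $C(1/p+\varepsilon^{-s}x_i^{-2\beta/b})$. The $x_i$ are geometric and $s>\kappa$. So we reach $\mathbb E\Phi\le1$ after a total time at most
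$$C(\ell/p+\varepsilon^{-s})\le C_1\varepsilon^{-s}.$$

*Second phase.* We may assume $n\ge2C_1\varepsilon^{-s}$, since otherwise (1) holds by enlarging $C$. Append $M=\lfloor c'n\varepsilon^s\rfloor$ blocks with $K=1$. The $i$-th block counted from the end is preceded by the gap $\lceil n/(8i^2)\rceil$.

This takes a time at most $n/4+CM\varepsilon^{-s}$, which is at most $n/2$ if $c'$ is small. By (12),
$$\mathbb E\Phi\le(1-\mu/2)^M+\frac{Cn^{-b}}{p\varepsilon^\iota}\sum_{i\ge1}(1-\mu/2)^{i-1}i^{2b}.$$
This proves (1). ∎

### 4.4. Proofs of the upper bounds

Put $\rho=\min(R,R_i)$. We use the following deterministic result. It is Proposition 6 and Corollary 1 of [2], which build on [13] and on Theorem 4.1 of [1].

**Lemma 3** ([2]). *Let $S$ have both rolling ball properties, let $R<R_o$, and let $0<\varepsilon<\rho$. Suppose that a finite set $\mathbb X\subset S$ meets every ball $\mathring B(O,R)$ with $\mathrm{dist}(O,S)\le R-\varepsilon$. Then $C_R(\mathbb X)$ satisfies (5) with $\varepsilon$ in place of $\varepsilon_n$. If moreover $d_H(\mathbb X,S)\le\rho/4$ and $\varepsilon$ is small enough, it also satisfies (6) and (7).*

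The next lemma is proved in the Appendix.

**Lemma 4.** *There are constants $c_0,C_0,\varepsilon_0$ with the following property. For $f\in\mathcal M$ and $\varepsilon\le\varepsilon_0$, there is an $\varepsilon$-system such that any finite set $\mathbb X\subset S$ meeting all its members satisfies both hypotheses on $\mathbb X$ in Lemma 3.*

*Proof of Theorem 1(i).* Let $e_n$ be the larger of the two Hausdorff distances. Then $e_n\le2\Lambda$, and $\mathbb P(e_n>\varepsilon)\le P_n(\varepsilon)$ for $\varepsilon\le\varepsilon_0$.

In the polynomial models, (1) and $\Delta\ge0$ give, for $x\ge1$ with $xn^{-1/s}\le\varepsilon_0$,
$$\mathbb P(e_n>xn^{-1/s})\le Ce^{-cx^s}+Cx^{-\kappa-\iota}n^{-\Delta/s}\le Cx^{-\kappa}.$$
Since $e_n\le2\Lambda$, the last bound extends to all $x\ge1$ after enlarging $C$. It is integrable because $\kappa\ge3/2$.

Under (E), apply (2) with $q=\lceil4b^{-1}\ln n\rceil$ and $\varepsilon=Ar_n$. For $A$ and $n$ large, it gives $\mathbb P(e_n>Ar_n)\le Cn^{-2}$, which suffices. ∎

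*Proof of Theorem 2(i).* Apply (1) with $n=2^k$ and $\varepsilon=\varepsilon_{2^k}$.

- If $\Delta>0$, the bound is at most $Ck^{-cA^s}+C2^{-k\Delta/s}$.
- If $\Delta=0$, then $\kappa+1=(d+3)/2=sb$, and the bound is at most $C\exp(-ck^{1/b})+Ck^{-1-\xi}$.

Both bounds are summable when $A$ is large. Almost surely, for large $k$, the set $\mathbb X_{2^k}$ therefore meets every target of the $\varepsilon_{2^k}$-system of Lemma 4. So does $\mathbb X_n$ for $2^k\le n<2^{k+1}$, and in this range $\varepsilon_{2^k}\le C\varepsilon_n$. We conclude by Lemma 3, after enlarging $A$. ∎

### 4.5. Processes with rare bursts

We now assume (4). Let $S_0=B(0,2R_i)$. For a unit vector $u$ and $0<\varepsilon\le R_i/2$, put
$$S(u,\varepsilon)=\{x\in B(0,R_i):\langle x,u\rangle\le R_i-\varepsilon\}^{+R_i}.$$
This set is convex and is a union of balls of radius $R_i$, so it has both rolling ball properties. It contains $B(0,2R_i-\varepsilon)$, and
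$$S_0\cap\{\langle x,u\rangle\le2R_i-2\varepsilon\}\subset S(u,\varepsilon)\subset S_0\cap\{\langle x,u\rangle\le2R_i-\varepsilon\}.$$
In particular, $S(u,\varepsilon)$ and $S_0$ are at Hausdorff distance at least $\varepsilon$, and so are their boundaries.

The cap $F=S_0\setminus S(u,\varepsilon)$ lies within distance $\varepsilon$ of $\partial S_0$, and $|F|_d$ is of exact order $\varepsilon^D$. Its translate $F'=F-2\varepsilon u$ is contained in $S(u,\varepsilon)$. Indeed, on $F$ this translation decreases the norm and brings $\langle x,u\rangle$ down to at most $2R_i-2\varepsilon$. Both $F$ and $F'$ lie in $B(2R_iu,C\sqrt\varepsilon)$.

Take a finite or countable family $(u_j,\varepsilon_j)$ for which these balls are disjoint and have total volume at most $V/2$. Put $S_*=S_0\setminus\bigcup_jF_j$.

Given integers $q_j\ge1$ and numbers $\pi_j\le1/2$, place a *mark of type $j$* at each time with probability $1-(1-\pi_j)^{1/q_j}$, independently over times and types. Call $j$ *active at time $t$* if there is a mark of type $j$ in $(t-q_j,t]$. This has probability $\pi_j$, and
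$$\mathbb P(j\text{ is inactive at times }1,\dots,n)=(1-\pi_j)^{(n+q_j-1)/q_j}\ge e^{-1-2\pi_jn/q_j}.\tag{13}$$

Let the $Y_t$ be uniform on $S_*$ and the $Y_{j,t}$ uniform on $F_j$. All these variables are independent of each other and of the marks. We define three stationary processes, each with weights $w_j$.

- **Jump process.** Set $X_t=Y_{j,t}$, where $j$ is the least active index, and $X_t=Y_t$ if no index is active. Take $\pi_j=2f_0\varepsilon_j^\alpha|F_j|_d$ and $w_j=\varepsilon_j^\kappa$. By (4), $\sum_j\pi_j\le1/4$.
- **Shift process.** Set $X_t=Y_t+2\varepsilon_ju_j$ if $Y_t\in F_j'$ and $j$ is active. Otherwise set $X_t=Y_t$. Take $\pi_j=Vf_0\varepsilon_j^\alpha\le1/4$ and $w_j=\varepsilon_j^{\kappa+1}$.
- **Heavy shift process.** There is a single cap, and we use the shift rule. The law of $Y_t$ is now the equal mixture of the uniform laws on $S_*$ and $F_1'$. Take $\pi_1=2f_0\varepsilon_1^\alpha|F_1|_d$ and $w_1=\varepsilon_1^{\kappa+1}$.

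In each case the marginal density is at least $f_0\varepsilon_j^\alpha$ on $F_j$ and at least $1/(4V)$ on $S_*$. By (4), it belongs to $\mathcal M$, with support $S_0$. For the first two processes it is at most $2/V\le f_1$.

We claim that
$$\theta_X(q)\le C\sum_{j:\,q_j>q}w_j,\tag{14}$$
and that the same bound holds for $\alpha_X(q)$ in the jump process.

To see this, define $(X_t')_{t\ge1}$ by erasing all marks at times $\le0$. This sequence is independent of $\mathcal F_0$. For $\mathcal F_0$-measurable $W$ with $|W|\le1$, and for any function $h$ of the observations at times $\ge q$, we get
$$|\mathrm{cov}(W,h(X))|\le2\,\mathbb E|h(X)-h(X')| .$$
The two sequences agree at all times $t\ge q$ unless some $j$ with $q_j>q$ is active at time $0$. This proves the claim for the jump process. For the two shift processes and $t\ge q$,
$$\mathbb E\|X_t-X_t'\|\le\sum_{j:\,q_j>q}2\varepsilon_j\pi_j\,\mathbb P(Y_t\in F_j')\le C\sum_{j:\,q_j>q}\varepsilon_j^{\kappa+1},$$
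which proves (14).

In the polynomial models we take
$$q_j=\lceil c_1w_j^{-1/b}\rceil.\tag{15}$$
Suppose that there is one cap, or that $w_{j+1}\le w_j/2$ for all $j$. The right side of (14) is then at most $2C(c_1/q)^b$, which is at most $B_0q^{-b}$ for a small constant $c_1$.

We use the jump process for (A), and for (T) with $b\ge1/D$. We use the shift process for (T) with $b<1/D$, and the heavy shift process for (U). Up to a constant, $q_j/\pi_j$ is bounded below in these three cases by, respectively,
$$\varepsilon_j^{-\kappa/b-\kappa},\qquad\varepsilon_j^{-(\kappa+1)/b-\alpha},\qquad\varepsilon_j^{-(\kappa+1)/b-\kappa}.$$
So in every case
$$q_j/\pi_j\ge c\,\varepsilon_j^{-s}.\tag{16}$$

### 4.6. Proof of Theorem 1(ii)

We treat the estimation of $S$. The proof for $\partial S$ is identical.

*Polynomial decays.* Take one cap, with $\varepsilon=n^{-1/s}$. Let $Q_0$ be the law of $(X_1,\dots,X_n)$, and let $Q_1$ be that of $(Y_1,\dots,Y_n)$. The i.i.d. sequence $(Y_t)$ belongs to the model and has support $S_1=S(u,\varepsilon)$.

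By (13) and (16), the cap is inactive at times $1,\dots,n$ with probability at least $c$. This event is independent of $(Y_t)$, and on it the two samples coincide. Hence $Q_0\ge cQ_1$ as measures, with $c\le1$. For any estimator $T_n$,
$$\mathbb E_{Q_0}d_H(T_n,S_0)+\mathbb E_{Q_1}d_H(T_n,S_1)\ge c\,d_H(S_0,S_1)\ge cn^{-1/s}.$$

*Exponential decays.* Put $\varepsilon=(a\ln^2n/n)^{1/\kappa}$, with $a>0$ small. Use the jump process with $M=\lceil\varepsilon^{-1/4}\rceil$ caps of depth $\varepsilon$, equally spaced on a great circle. They satisfy our separation conditions for large $n$. Take $q_j=\lceil b^{-1}\ln(1/\varepsilon)\rceil$ for all $j$.

By (14), both coefficients vanish at lags $q\ge q_j$. At smaller lags they are at most
$$CM\varepsilon^\kappa\le B_0\varepsilon\le B_0e^{-bq}$$
for large $n$, since $\kappa\ge3/2$. So the process satisfies (E) for both coefficients.

Let $Q_0$ be the law of the sample. Let $Q_j$ be its law when all marks of type $j$ are deleted. The modified process still belongs to the model, and its support is $S_j=S(u_j,\varepsilon)$. Indeed, (3) persists because $\mathrm{dist}(x,\partial S_j)\le\mathrm{dist}(x,\partial S_0)$ on $S_j$.

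Let $A_j$ be the event that $j$ is inactive at times $1,\dots,n$. Then $Q_j$ is also the conditional law of the original sample given $A_j$. The events $A_j$ are independent. For large $n$ we have $\pi_jn/q_j\le Ca\ln n$ and $\ln M\ge c\ln n$, with $c$ and $C$ independent of $a$. So (13) gives $\mathbb P(A_j)\ge M^{-1/2}$ if $a$ is small.

The variable $M^{-1}\sum_j\mathbf 1_{A_j}/\mathbb P(A_j)$ therefore has mean $1$ and variance at most $M^{-1/2}$. It follows that the total variation distance between $Q_0$ and $M^{-1}\sum_jQ_j$ is at most $M^{-1/4}/2\le1/2$.

Consider the event $\{d_H(T_n,S_0)<\varepsilon/2\}$. Either its $Q_0$-probability is at most $3/4$, or its $Q_j$-probability is at least $1/4$ for some $j\ge1$. On this event, $d_H(T_n,S_j)\ge\varepsilon/2$. In both cases the maximal risk is at least $\varepsilon/8$. ∎

### 4.7. Proof of Theorem 2(ii)

In this subsection $\varepsilon_j$ denotes the depth of cap $j$. For $j\ge j_0$, take $\varepsilon_j=16^{-j}$, and place $u_j$ at angle $2^{-j}$ on a great circle. The separation conditions hold if $j_0$ is large.

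If $\mathbb X_n$ misses $F_j$, it lies in the convex set $S(u_j,\varepsilon_j)$. So does $\widehat S_n$, and therefore
$$d_H(\widehat S_n,S_0)\ge\varepsilon_j.\tag{17}$$

*Case $\Delta>0$.* Use the process selected in Section 4.5, and put $n_j=\lfloor a\varepsilon_j^{-s}\ln j\rfloor$. By (13) and (16), if $a$ is small, $j$ is inactive up to time $n_j$ with probability at least $1/(ej)$. These events are independent, so almost surely infinitely many occur. For such $j$, (17) holds at $n=n_j$. Since $\ln\ln n_j\sim\ln j$, we have
$$\varepsilon_j\ge c(\ln\ln n_j/n_j)^{1/s}.$$

*Case $\Delta=0$.* Here $\alpha=0$. We reverse the shift rule: a point $Y_t\in F_j'$ is shifted if $j$ is inactive and an independent fair coin shows heads. Take $\pi_j=1/j$ and $w_j=\varepsilon_j^{D+1}/j$, and define $q_j$ by (15).

The marginal density lies between $1/(4V)$ and $2/V$ on $S_0$. The proof of (14) is unchanged. Hence the process satisfies (T), with $f\in\mathcal M$.

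A mark of type $j$ occurs in $(-q_j/2,0]$ with probability at least $1-(1-1/j)^{1/2}\ge1/(2j)$. By independence, this almost surely happens for infinitely many $j$. For such $j$, the sample misses $F_j$ up to time $n_j=\lfloor q_j/2\rfloor$. By (15),
$$\varepsilon_j^{D+1}\ge c\,j\,n_j^{-b}\ge c\,n_j^{-b}\ln n_j .$$
Together with (17), this completes the proof. ∎

## 5. Conclusion and perspectives

Under (4), the $R$-convex hull with $R<R_o$ is minimax in Hausdorff distance, up to constants, in each of the four models. Under (A) and (T), its worst-case almost sure rate is exactly $(\ln\ln n/n)^{1/s}$ when $\Delta>0$. When $\Delta=0$, that rate is determined up to an arbitrarily small power of $\ln n$.

We do not claim that the volume and perimeter bounds (7) are optimal, nor that the almost sure rate is sharp under (U). Level sets and the data-driven choice of $R$, both discussed in [2], are not treated here.

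## References

[1] C. Aaron, A. Cholaquidis and R. Fraiman. Estimation of surface area. *Electron. J. Stat.* 16:3751–3788, 2022.

[2] C. Aaron, P. Doukhan and L. Reboul. Set estimation under dependence. Preprint hal-04375650, 2024.

[3] R. C. Bradley. Approximation theorems for strongly mixing random variables. *Michigan Math. J.* 30:69–81, 1983.

[4] A. Cholaquidis, R. Fraiman, G. Lugosi and B. Pateiro-López. Set estimation from reflected Brownian motion. *J. R. Stat. Soc. B* 78, 2016.

[5] J. Dedecker and P. Doukhan. A new covariance inequality and applications. *Stochastic Process. Appl.* 106:63–80, 2003.

[6] J. Dedecker, F. Merlevède and E. Rio. Criteria for Borel–Cantelli lemmas with applications to Markov chains and dynamical systems. arXiv:1904.01850.

[7] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10:689–701, 1982.

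[8] S. Galatolo and P. Peterlongo. Long hitting time, slow decay of correlations and arithmetical properties. arXiv:0801.3109.

[9] Y. Gao, Y. Hou and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

[10] W. Härdle, B. U. Park and A. B. Tsybakov. Estimation of non-sharp support boundaries. *J. Multivariate Anal.* 55:205–218, 1995.

[11] S. Kallel and S. Louhichi. Topological reconstruction of compact supports of dependent stationary random variables. *Adv. Appl. Probab.*, 2024. arXiv:2307.11674.

[12] F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, 273–292, 2009.

[13] A. Rodríguez-Casal. Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.* 43:763–774, 2007.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

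[15] G. Walther. Granulometric smoothing. *Ann. Statist.* 25:2273–2299, 1997.

[16] G. Walther. On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* 22:301–316, 1999.

## Appendix. Proof of Lemma 4

Balls of radius $\rho$ roll inside and outside $S$. Write $\eta_z$ for the outer unit normal at $z\in\partial S$. For $z,z'\in\partial S$,
$$|\langle z'-z,\eta_z\rangle|\le\frac{\|z-z'\|^2}{2\rho},\qquad\|\eta_z-\eta_{z'}\|\le\frac{\|z-z'\|}\rho.\tag{18}$$
The first inequality holds because $z'$ lies in neither of the two open tangent balls at $z$. The second is part of Theorem 1 of [16]. Recall that $\delta^2=\rho\varepsilon/8$.

*The targets.* We use two families of $(d-1)$-dimensional discs $\Gamma_j$ of radius $\delta/8$.

- For each point $z_j$ of a maximal $\delta$-separated subset of $\partial S$, the disc $\Gamma_j$ is centred at $z_j-(\varepsilon/4)\eta_{z_j}$ and is orthogonal to $\eta_{z_j}$.
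- For each point $z_j$ of a maximal $(\rho/16)$-separated subset of $S^{-\rho/16}$, the disc $\Gamma_j$ is centred at $z_j$, with any orientation.

Put $E_j=\Gamma_j^{+\varepsilon/16}$. For small $\varepsilon$, all the $z_j$ are $\delta$-separated points of $B(0,\Lambda)$, so $N\le C\varepsilon^{-d/2}$. Also $E_j\subset B(z_j,\delta/4)$. For $r\le\delta$, the set $E_j^{+r}$ lies in a cylinder of radius $2\delta$ and height $2(r+\varepsilon)$. This proves (P1).

*Their mass.* In the first family, the squared distance from a point of $\Gamma_j$ to $z_j-\rho\eta_{z_j}$ is at most
$$(\rho-\varepsilon/4)^2+\rho\varepsilon/512\le(\rho-\varepsilon/8)^2 .$$
Hence $E_j\subset S^{-\varepsilon/16}$. For small $\varepsilon$, this inclusion also holds in the second family.

Put $\tilde h_j=(1-16\,\mathrm{dist}(\cdot,\Gamma_j)/\varepsilon)_+$. By (3),
$$\mathbb E\tilde h_j(X_0)\ge\tfrac12f_0(\varepsilon/16)^\alpha\,\big|\Gamma_j^{+\varepsilon/32}\big|_d\ge c_0\varepsilon^\kappa=p .$$
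The functions $h_j=p\tilde h_j/\mathbb E\tilde h_j(X_0)$ satisfy (P2).

*The covering property.* Every $x\in S$ is within distance $\rho/16$ of $S^{-\rho/16}$. So $B(x,\rho/4)$ contains a target of the second family. This gives $d_H(\mathbb X,S)\le\rho/4$, and it also handles the balls $\mathring B(O,R)$ with $O\in S$.

Now suppose that $0<\ell=\mathrm{dist}(O,S)\le R-\varepsilon$. Then $O=z+\ell\eta_z$ for some $z\in\partial S$. Choose $z_j$ in the first family with $\|z_j-z\|\le\delta$. Any $x\in E_j$ can be written as
$$x=z_j-\tfrac\varepsilon4\eta_{z_j}+e+e',\qquad e\perp\eta_{z_j},\quad\|e\|\le\delta/8,\quad\|e'\|\le\varepsilon/16 .$$
We have $\|x-z\|\le2\delta$, and by (18),
$$\langle x-z,\eta_z\rangle\ge-\frac\varepsilon{16}-\frac\varepsilon4-\frac\varepsilon{64}-\frac\varepsilon{16}\ge-\frac\varepsilon2 .$$
Consequently,
$$\|x-O\|^2\le4\delta^2+\ell\varepsilon+\ell^2\le\frac{\rho\varepsilon}2+R(R-\varepsilon)<R^2 .$$
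Thus $E_j\subset\mathring B(O,R)$, and $\mathbb X$ meets this ball. ∎
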